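\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[numbers]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{definition}[theo]{Definition}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eop}{\hfill$\square$}

\title{The Price of Non-Associativity\\ for Wasserstein Barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common way to average many probability measures is to merge them two at a time, with one optimal transport computation per merge. On the real line this returns the Wasserstein barycenter. In higher dimension the result depends on how the merges are bracketed. For $N$ measures merged sequentially, the best known approximation ratios were $O(N^2)$ in a fixed order and $O(N)$ in a random order. We determine the worst-case loss of pairwise merging. Sequential merging in a random order has ratio at most $\sinh(\pi)/\pi+o(1)\approx 3.676$. This constant is optimal: on some inputs, no bracketing does better. The worst bracketing has ratio $\Theta(N)$. Parallel merging is costly. A balanced tree has ratio $\Theta(N^{\log_2(3/2)})$, whether its leaves are arranged at random or optimally. With $\Delta\ge(\log_2N)^2$ rounds, the best achievable ratio is $N^{\Theta(1/\log\Delta)}$, up to a constant factor. A constant ratio is therefore possible exactly when the number of rounds is polynomial in $N$. Our upper bounds hold in every dimension and need no regularity of the inputs.
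\end{abstract}

\section{Introduction}

Wasserstein barycenters \cite{agueh} are used in machine learning to combine subset posteriors \cite{srivastava}, to fuse neural networks \cite{singh}, and to summarize data sets whose elements are distributions. They are NP-hard to compute when the dimension is part of the input \cite{altschuler}. The barycenter of two measures, however, needs only one optimal coupling. It is therefore natural to replace two measures by their weighted barycenter and to repeat until one measure is left. This procedure appears as the iterated barycenter \cite{boissard}, the inductive mean \cite{sturm}, the greedy algorithm for multi-marginal transport \cite{lindheim22}, and stochastic gradient descent with step $1/k$ \cite{backhoff}.

In dimension one, barycenters average quantile functions, so merging is associative and exact. In higher dimension associativity fails, and three questions arise: \textit{(i)} how accurate can pairwise merging be, and in which order should one merge? \textit{(ii)} how much can a bad order lose? \textit{(iii)} can the merges be run in parallel, as one does for sums? To our knowledge, no guarantee independent of $N$ was known for any way of merging $N$ given measures.

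\subsection{Main Contributions}

We answer these questions for equally weighted inputs in arbitrary dimension.
\begin{itemize}
\item The worst-case ratio of the best bracketing tends to exactly $\sinh(\pi)/\pi$. Sequential merging in a random order attains this value. We also obtain the exact worst-case ratio of stochastic gradient descent with step $1/k$, after any number of steps.
\item Every bracketing has ratio at most $9N$, which is tight up to the constant, already in the plane.
\item Balanced merging has ratio $\Theta(N^{\log_2(3/2)})$, and the best ratio at depth $\Delta\ge(\log_2N)^2$ is of order $N^{\Theta(1/\log \Delta)}$. In each case a single instance defeats all bracketings of the given depth, so it does not help to choose the merges adaptively.
\end{itemize}
We first set up the problem and then state the results. Complete proofs are given in the supplementary materials.

\subsection{Related Work}

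The closest work is by von Lindheim \cite{lindheim22}, who analyzes sequential merging through the cost of the multi-marginal coupling that it produces. He proves a ratio $O(N^2)$, an expected ratio $O(N)$ for equal weights and a random order, and gives examples whose ratio grows roughly linearly. For equal weights, we replace his two upper bounds by the optimal $O(N)$ and $\sinh(\pi)/\pi+o(1)$. Our planar example is in the spirit of his. Heuristics built from pairwise couplings are studied experimentally in \cite{bouchet}.

Pairwise averaging is well understood under structural assumptions. It is exact for compatible families of measures \cite{boissard}, and gossip versions converge to the barycenter under related conditions \cite{cisneros}. Inductive means obey a law of large numbers in nonpositive curvature \cite{sturm}, but the Wasserstein space is nonnegatively curved \cite{ags}. Stochastic gradient descent in this space is analyzed in \cite{backhoff,chewi}. Our bound for the random order adapts their descent inequality to sampling without replacement. The statistical results of \cite{legouic,carlier} concern exact barycenters and do not address merging errors.

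Our lower bounds concern pairwise merging and are not computational hardness results. For example, coupling all inputs to one random reference gives an expected ratio of $2$ \cite{lindheim22,lindheim23}. The constructions borrow two ideas from metric geometry: quotient spaces embed in transport spaces through uniform measures on orbits \cite{khot}, and homology covers of graphs of large girth admit Hilbert embeddings that are locally tree-like \cite{arzhantseva}. Unlike universality theorems such as \cite{andoni}, which prescribe distances, we must also prescribe geodesics, and then geodesics between points of earlier geodesics.

\subsection{Notation}

We write $[N]=\{1,\dots,N\}$ and $H_n=\sum_{k\le n}1/k$. Logarithms are natural unless a base is shown, and $c,C$ denote positive absolute constants. Using Euler's product formula, we set
\[
\kappa_n:=\prod_{k=1}^n\Big(1+\frac1{k^2}\Big),\qquad \kappa:=\lim_{n\to\infty}\kappa_n=\frac{\sinh\pi}{\pi}=3.676\ldots
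\]

\section{Background on Iterated Barycenters}

\subsection{Barycenters}

For probability measures on $\R^d$ with finite second moments, $\W^2(\mu,\nu)$ is the minimum of $\E|X-Y|^2$ over $X\sim\mu$ and $Y\sim\nu$. Given inputs $\mu_1,\dots,\mu_N$, a barycenter is a minimizer of
\[
F(\nu):=\frac1N\sum_{i=1}^N\W^2(\mu_i,\nu).
\]
A minimizer exists \cite{agueh}, and we denote the minimum by $F^*$.

\subsection{Pairwise Merging}

A \emph{bracketing} is either a label, called a leaf, or an unordered pair $m=\{a,b\}$ of bracketings with disjoint sets of labels. We call $m$ a \emph{merge}, and $a,b$ its children. Let $n_s$ be the number of labels in $s$. The \emph{depth} of $s$ is its height as a binary tree, which is the number of parallel rounds needed to evaluate it. A bracketing is \emph{complete} if its label set is $[N]$, and \emph{sequential} if it adds one leaf at a time.

Fix a solver, that is, a choice of one optimal coupling for each unordered pair of measures. Put $\nu_i=\mu_i$ at a leaf. For $m=\{a,b\}$, let
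\[
\nu_m:=\mathrm{Law}\Big(\frac{n_aX_a+n_bX_b}{n_m}\Big),
\]
where $(X_a,X_b)$ is the selected coupling of $\nu_a$ and $\nu_b$. This is a barycenter of $\nu_a,\nu_b$ with weights proportional to $n_a,n_b$.

\section{Problem Formulation}

An \emph{instance} consists of a dimension, inputs $\mu_1,\dots,\mu_N$ and a solver.

\begin{definition}[Price of non-associativity]
For an integer $\Delta\ge\log_2N$, let
\[
A(N,\Delta):=\sup_{\text{instances with }F^*>0}\ \min_{T}\ \frac{F(\nu_T)}{F^*},
\]
where $T$ ranges over complete bracketings of depth at most $\Delta$. The unrestricted price is $A(N):=A(N,N-1)$.
\end{definition}

Most of our upper bounds control a larger quantity than $F(\nu_T)$. Set $V_s=0$ at leaves, and
\begin{equation}\label{eq:V}
V_m:=\frac{n_a}{n_m}V_a+\frac{n_b}{n_m}V_b+\frac{n_an_b}{n_m^2}\W^2(\nu_a,\nu_b).
\end{equation}
Gluing the couplings used in $s$ gives variables $X_i\sim\mu_i$ whose average $\bar X$ has law $\nu_s$. By the decomposition of variance within and between groups, $V_s=n_s^{-1}\sum_{i\in s}\E|X_i-\bar X|^2$. Hence
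\begin{equation}\label{eq:FV}
\frac1{n_s}\sum_{i\in s}\W^2(\mu_i,\nu_s)\le V_s .
\end{equation}
For complete $T$ we get $F(\nu_T)\le V_T$, and $V_T$ is the multi-marginal cost considered in \cite{lindheim22}. All our lower bounds are for $F(\nu_T)$. They use finitely supported inputs for which the relevant optimal couplings are unique, so they hold for every solver.

\section{Optimal Merging Order}

We begin with the guarantee for a random order.

\begin{prop}[Random sequential merging]\label{prop:seq}
Let $T$ be the sequential bracketing given by a uniformly random order of $[N]$. On every instance,
\[
\E V_T\le\kappa\, e^{4H_{N-1}/N}F^*\le 28F^*.
\]
\end{prop}

The next result shows that nothing is gained, in the worst case, by searching over all orders and all trees.

\begin{prop}[Exact price]\label{prop:price}
There are instances, one for each $N$, on which every complete bracketing satisfies $F(\nu_T)\ge(\kappa-o(1))F^*$. Consequently
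\[
\lim_{N\to\infty}A(N)=\frac{\sinh\pi}{\pi}.
\]
\end{prop}

To see where the constant comes from, suppose that the current measure is at squared distance $D$ from all remaining inputs. The $k$-th merge moves a fraction $1/k$ of the way towards one of them. If this direction is orthogonal to the directions of the others, their squared distances can rise to $(1+k^{-2})D$. We construct inputs for which this happens at every step of every order, and for which no other tree avoids the loss.

Now draw $n$ labels independently and uniformly from $[N]$, and merge the corresponding measures sequentially. The output $\widehat\nu_n$ is the $n$-th iterate of stochastic gradient descent on $F$ with step $1/k$.

\begin{prop}[Stochastic gradient descent]\label{prop:sgd}
For every $n\ge1$, the supremum of $\E F(\widehat\nu_n)/F^*$ over all $N$ and all instances with $F^*>0$ equals $\kappa_n$.
\end{prop}

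The upper bound here follows from the known descent inequality \cite{backhoff,chewi}; its optimality is the new part. Without randomization the loss can be much larger.

\begin{prop}[Worst bracketing]\label{prop:worst}
Every complete bracketing satisfies $V_T\le 9N F^*$. There are instances in $\R^2$ and sequential bracketings with $F(\nu_T)\ge(6/\pi^2-o(1))NF^*$.
\end{prop}

\section{Extension to Parallel Merging}

Sequential merging takes $N-1$ rounds, while a balanced tree takes $\log_2N$. The balanced tree loses a polynomial factor, and shuffling does not prevent it.

\begin{prop}[Balanced merging]\label{prop:bal}
For $N=2^h$ with $h\ge1$,
\[
N^{\log_2(3/2)}-1\le A(N,h)\le C\,N^{\log_2(3/2)}.
\]
The upper bound holds for $\E V_T/F^*$ when $T$ is a perfect binary tree with randomly permuted leaves.
\end{prop}

One could try to reduce the loss with trees of polylogarithmic depth in which every merge is very unbalanced. Our last result gives the trade-off over all trees.

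\begin{prop}[Depth versus accuracy]\label{prop:depth}
For $N\ge16$ and $(\log_2N)^2\le\Delta\le N-1$,
\[
c\,N^{c/\log\Delta}\le A(N,\Delta)\le N^{C/\log\Delta}.
\]
The lower bound holds for all $\Delta\ge\log_2N$. The upper bound is attained in expectation by a fixed tree with randomly permuted leaves.
\end{prop}

Thus $A(N,\Delta)$ stays bounded if and only if $\Delta\ge N^{\Omega(1)}$. The lower bound needs a second mechanism, because many small orthogonal steps have little total effect. We arrange that the geodesics from a large group to the smaller groups that it absorbs share a common component. Small steps then add up to a drift away from the inputs. In a shallow tree most of the absorbed mass comes in fairly large pieces, which have already drifted themselves, and the effect compounds.

\section{Conclusion}

The failure of associativity costs pairwise merging a factor of exactly $\sinh(\pi)/\pi$ in the limit. A random sequential order achieves this factor, a bad order can lose a linear factor, and no schedule with $N^{o(1)}$ rounds has a constant guarantee. Apart from the planar example, our hard instances have very large dimension and support. The price in a fixed dimension $d\ge2$ remains open. So do the constants in the exponent of Proposition~\ref{prop:depth} and the exact trade-off for depths between $\log_2N$ and $(\log_2N)^2$.

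\begin{thebibliography}{99}
\bibitem{agueh} M. Agueh and G. Carlier. Barycenters in the Wasserstein space. \emph{SIAM J. Math. Anal.}, 2011.
\bibitem{altschuler} J. Altschuler and E. Boix-Adser\`a. Wasserstein barycenters are NP-hard to compute. \emph{SIAM J. Math. Data Sci.}, 2022.
\bibitem{ags} L. Ambrosio, N. Gigli and G. Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2008.
\bibitem{andoni} A. Andoni, A. Naor and O. Neiman. Snowflake universality of Wasserstein spaces. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, 2018.
\bibitem{arzhantseva} G. Arzhantseva, E. Guentner and J. \v{S}pakula. Coarse non-amenability and coarse embeddings. \emph{Geom. Funct. Anal.}, 2012.
\bibitem{backhoff} J. Backhoff-Veraguas, J. Fontbona, G. Rios and F. Tobar. Stochastic gradient descent for barycenters in Wasserstein space. \emph{J. Appl. Probab.}, 2025.
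\bibitem{boissard} E. Boissard, T. Le Gouic and J.-M. Loubes. Distribution's template estimate with Wasserstein metrics. \emph{Bernoulli}, 2015.
\bibitem{bouchet} P.-Y. Bouchet, S. Gualandi and L.-M. Rousseau. Primal heuristics for Wasserstein barycenters. \emph{CPAIOR}, 2020.
\bibitem{carlier} G. Carlier, A. Delalande and Q. M\'erigot. Quantitative stability of barycenters in the Wasserstein space. \emph{Probab. Theory Relat. Fields}, 2024.
\bibitem{chewi} S. Chewi, T. Maunu, P. Rigollet and A. Stromme. Gradient descent algorithms for Bures--Wasserstein barycenters. \emph{COLT}, 2020.
\bibitem{cisneros} P. Cisneros-Velarde and F. Bullo. Distributed Wasserstein barycenters via displacement interpolation. \emph{IEEE Trans. Control Netw. Syst.}, 2023.
\bibitem{khot} S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. \emph{Math. Ann.}, 2006.
\bibitem{legouic} T. Le Gouic, Q. Paris, P. Rigollet and A. Stromme. Fast convergence of empirical barycenters in Alexandrov spaces and the Wasserstein space. \emph{J. Eur. Math. Soc.}, 2023.
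\bibitem{lindheim22} J. von Lindheim. Approximative algorithms for multi-marginal optimal transport and free-support Wasserstein barycenters. arXiv:2202.00954, 2022.
\bibitem{lindheim23} J. von Lindheim. Simple approximative algorithms for free-support Wasserstein barycenters. \emph{Comput. Optim. Appl.}, 2023.
\bibitem{singh} S. P. Singh and M. Jaggi. Model fusion via optimal transport. \emph{NeurIPS}, 2020.
\bibitem{srivastava} S. Srivastava, C. Li and D. Dunson. Scalable Bayes via barycenter in Wasserstein space. \emph{J. Mach. Learn. Res.}, 2018.
\bibitem{sturm} K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. \emph{Contemp. Math.} 338, 2003.
\end{thebibliography}

\appendix
\section*{Supplementary Materials}

Part A proves the upper bounds. Part B gives a general method for building measures with prescribed merges, and Part C applies it to prove the lower bounds.

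\subsection*{A. Proofs of the upper bounds}

Throughout this part, $z$ is a barycenter of the inputs.

\paragraph{Proof of Proposition \ref{prop:seq}}
Let $\sigma$ be the random order, let $\nu^{(k)}$ be the result of merging the first $k$ inputs, and put $\nu^{(0)}=z$. Define $D_k=\E\W^2(\nu^{(k)},\mu_{\sigma(k+1)})$, so that $D_0=F^*$.

Fix $1\le k<N$ and condition on $\sigma(1),\dots,\sigma(k-1)$. Take $Y\sim\nu^{(k-1)}$. For each of the $N-k+1$ unused labels $i$, glue $X_i\sim\mu_i$ to $Y$ by the selected coupling, and let $U_i=X_i-Y$, viewed in $L^2$. If $\sigma(k)=i$, then $Y+U_i/k$ has law $\nu^{(k)}$, so
\begin{equation}\label{eq:descent}
\W^2(\nu^{(k)},\mu_j)\le\|U_j\|^2+k^{-2}\|U_i\|^2-2k^{-1}\langle U_i,U_j\rangle .
\end{equation}
We have $\sum_{i\ne j}\langle U_i,U_j\rangle\ge-\sum_i\|U_i\|^2$. Averaging over distinct unused $i,j$ gives
\[
D_k\le\Big(1+\frac1{k^2}+\frac2{k(N-k)}\Big)D_{k-1}.
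\]
Since $\sum_{k<N}2/(k(N-k))=4H_{N-1}/N\le2$, every $D_k$ is at most $\kappa e^{4H_{N-1}/N}F^*\le28F^*$. Finally, \eqref{eq:V} gives $\E V_T=N^{-1}\sum_{k=1}^{N-1}\frac{k}{k+1}D_k$. \eop

\paragraph{Upper bound in Proposition \ref{prop:sgd}}
Use \eqref{eq:descent} with $i,j$ independent and uniform in $[N]$, starting from $\widehat\nu_0=z$. The inner product now has mean $\|N^{-1}\sum_iU_i\|^2\ge0$. Hence $\E F(\widehat\nu_k)\le(1+k^{-2})\E F(\widehat\nu_{k-1})$. \eop

\paragraph{Upper bound in Proposition \ref{prop:worst}}
Let $S_s=\sum_{i\in s}\W^2(\mu_i,z)$ and $g(n)=3(1-n^{-1/2})$. We show by induction that $V_s\le g(n_s)^2S_s$. This suffices because $S_T=NF^*$, and it holds at leaves.

By \eqref{eq:FV} and Minkowski's inequality, $\W(\nu_s,z)\le u_s:=\sqrt{V_s}+\sqrt{S_s/n_s}$. For $m=\{a,b\}$, put $p=n_a/n_m$ and $q=1-p$. Since $pq(u_a+u_b)^2\le qu_a^2+pu_b^2$,
\[
V_m\le(pV_a+qu_a^2)+(qV_b+pu_b^2).
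\]
By symmetry between the two terms, it is enough to check that for integers $1\le k<n$ and $q=1-k/n$,
\[
g(k)^2+qk^{-1/2}\big(2g(k)+k^{-1/2}\big)\le g(n)^2 .
\]
Now $g(n)-g(k)=3k^{-1/2}(1-\sqrt{1-q})\ge\frac32qk^{-1/2}$. So it suffices that $\frac32g(n)-\frac12g(k)\ge1$. For $k=1$ the left side is at least $\frac32g(2)>1$, and for $k\ge2$ it is at least $g(3)>1$. \eop

\paragraph{Upper bound in Proposition \ref{prop:bal}}
Condition on the set of subtrees formed after $r$ rounds. There are $M=N/2^r$ of them, and their arrangement is uniformly random. Call their measures $\rho_1,\dots,\rho_M$. Let $W_{ij}=\W(\rho_i,\rho_j)$, and let $D$ be the average of $W_{ij}^2$ over $i\ne j$. Using the selected couplings, define $v_{ij}(x)=\E[X_j-X_i\mid X_i=x]$ and $g_i=(M-1)^{-1}\sum_{j\ne i}v_{ij}$ in $L^2(\rho_i)$.

Suppose $M\ge4$. For distinct $i,j,k,l$, glue three selected couplings into a Markov chain $X_j,X_i,X_k,X_l$. Then
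\[
\E\Big|\frac{X_i+X_j}2-\frac{X_k+X_l}2\Big|^2=W_{ik}^2+\tfrac14W_{ij}^2+\tfrac14W_{kl}^2+R_{ijkl},
\]
where
\[
R_{ijkl}=-\langle v_{ik},v_{ij}\rangle_{\rho_i}-\langle v_{ki},v_{kl}\rangle_{\rho_k}-\tfrac12\E\langle v_{ij}(X_i),v_{kl}(X_k)\rangle .
\]
The last formula makes sense whenever $i\ne k$, $j\ne i$ and $l\ne k$. Its average over these quadruples is at most $(-1-1+\frac12)M^{-1}\sum_i\|g_i\|^2\le0$.

To restrict to distinct indices we remove the patterns $j=k$, $l=i$ and $j=l$. Each has at most $M(M-1)^2$ quadruples. Also $|R_{ijkl}|\le W_{ik}^2+\frac34W_{ij}^2+\frac34W_{kl}^2$, and this bound averages to $\frac52D$ over each pattern. The average of $R_{ijkl}$ over distinct indices is therefore at most
\[
\frac{15(M-1)}{2(M-2)(M-3)}D\le\frac{45}{M}D .
\]
Let $D_r$ be the expectation of $D$ after $r$ rounds. We have shown $D_{r+1}\le\frac32(1+30/M)D_r$, and $D_0\le4F^*$ by the triangle inequality. The product of $1+30/M$ over $M=4,8,\dots$ converges. Thus $\E V_T=\frac14\sum_{r<h}D_r\le C(3/2)^hF^*$. \eop

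\paragraph{Upper bound in Proposition \ref{prop:depth}}
For a node $s$ of a fixed tree with randomly permuted leaves, let $\varrho(s)^2=\E\W^2(\nu_s,z)$. At leaves $\varrho^2=F^*$. For any merge, the triangle inequality gives $\varrho(m)\le3\max(\varrho(a),\varrho(b))$.

Suppose that $s$ merges sequentially some subtrees $s_1,\dots,s_k$ of the same shape. Given the set of these labelled subtrees, their order is uniform. Proposition~\ref{prop:seq}, applied to their measures, gives $\E\,k^{-1}\sum_i\W^2(\nu_s,\nu_{s_i})\le28\varrho(s_1)^2$. Hence $\varrho(s)\le7\varrho(s_1)$.

Let $K=\lfloor\sqrt\Delta\rfloor\ge4$ and write $N=\sum_{j<\ell}d_jK^j$ in base $K$, with $\ell=\lfloor\log_KN\rfloor+1\le\sqrt\Delta$. A block of order $0$ is a leaf, and a block of order $j+1$ merges $K$ blocks of order $j$ sequentially. For each $j$, merge $d_j$ blocks of order $j$ sequentially. Then merge the at most $\ell$ results. The depth is at most $\ell K\le\Delta$, and $\varrho(T)\le21^\ell\sqrt{F^*}$. So $\E F(\nu_T)\le(21^\ell+1)^2F^*$, where $\ell=O(\log N/\log\Delta)$. \eop

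\subsection*{B. Measures with prescribed merges}

Let $\cT$ be a finite set of bracketings, closed under taking children. It may use an auxiliary label $0$, whose measure serves only to bound $F^*$. We say that a function $\dist$ on $\cT\times\cT$ is \emph{realizable} if, for every $\delta>0$, there are finitely supported measures at the leaves such that each merge in $\cT$ has a unique optimal coupling and
\[
|\W(\nu_s,\nu_t)-\dist(s,t)|\le\delta\qquad\text{for all }s,t\in\cT.
\]

\begin{lem}[Periodic sets]\label{lem:wrap}
Give $\R^d$ a norm $|x|^2=\sum_ku_k^2x_k^2$ with $u_k>0$. Let $\Lambda$ be a finitely generated subgroup of $\Q^d$. For $s\in\cT$, let $X_s\subset\Q^d$ be a nonempty finite union of cosets of $\Lambda$, and let $\dist(s,t)$ be the distance between $X_s$ and $X_t$. Assume that:
\begin{itemize}
\item[(a)] for all $s,t$, some $\Lambda$-equivariant bijection $X_s\to X_t$ moves every point by $\dist(s,t)$;
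\item[(b)] for each merge $m=\{a,b\}$, every $x\in X_a$ has a unique nearest point $y\in X_b$, and $x\mapsto(n_ax+n_by)/n_m$ is a bijection $X_a\to X_m$.
\end{itemize}
Then $\dist$ is realizable in $\R^{2d}$.
\end{lem}

\paragraph{Proof of Lemma \ref{lem:wrap}}
After rescaling the coordinates and the $u_k$, we may assume that $\Lambda$ and all $X_s$ lie in $\Z^d$. Put $R=1+\max\dist$. The vectors $y-x-w$, with $x,y\in\bigcup_sX_s$, $w\in\Z^d$ and $|w|\le2R$, fall into finitely many classes modulo $\Lambda$. In a finitely generated abelian group $G$, a nonzero element lies outside $MG$ for all sufficiently divisible $M$. Applying this to $\Z^d/\Lambda$, we find arbitrarily large integers $M$ such that, for these vectors,
\begin{equation}\label{eq:sep}
y-x-w\in M\Z^d\quad\Longrightarrow\quad y-x-w\in\Lambda .
\end{equation}
Wrap each coordinate around a circle:
\[
\iota(x)=\Big(\frac{Mu_k}{2\pi}e^{2\pi\mathrm{i}x_k/M}\Big)_{k\le d}\in\mathbb{C}^d,\qquad Y_s=\iota(X_s).
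\]
By \eqref{eq:sep} with $w=0$, the finite set $Y_s$ is identified with $X_s/(\Lambda\cap M\Z^d)$. The bijections in (a) and (b) are equivariant, so they descend to the sets $Y_s$.

Let $x\in X_s$ and $y\in X_t$ have images at distance at most $R$. Some $w\equiv y-x\pmod M$ then has $|w|\le\pi R/2$. By \eqref{eq:sep}, we can replace $y$ by $x+w\in X_t$ without changing $\iota(y)$. For $|x-y|\le2R$ and $q\in[0,1]$, Taylor's formula gives
\[
|\iota(x)-\iota(y)|=|x-y|+O(1/M),\qquad \iota((1-q)x+qy)=(1-q)\iota(x)+q\iota(y)+O(1/M).
\]
So the distance between $Y_s$ and $Y_t$ is at least $\dist(s,t)-O(1/M)$. Only finitely many integer vectors have length at most $2R$. Hence, for large $M$, the nearest points in (b) remain nearest after wrapping, with a positive margin independent of $M$.

Let $\mu_i$ be uniform on $Y_i$. We claim that $\nu_s$ is obtained from the uniform measure on $Y_s$ by moving each atom by $O(1/M)$. Suppose this holds for the children $a,b$ of $m$. Each atom of $\nu_a$ then has a unique nearest atom of $\nu_b$, and by (a) this assignment is a bijection. It is therefore the unique optimal coupling. The second Taylor estimate and (b) give the claim for $m$. The claim, (a) and the bound on the distance between $Y_s$ and $Y_t$ show that $\W(\nu_s,\nu_t)=\dist(s,t)+O(1/M)$. \eop

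\paragraph{Networks}
Let $\Gamma$ be the graph on $\cT$ that joins each merge to its two children, and assume that it is connected. We picture children as lying below their parents. A \emph{network} on $\cT$ consists of:
\begin{itemize}
\item a norm $\|x\|^2=\sum_{k=1}^Jw_kx_k^2$ on $\R^J$, where $J=0$ is allowed;
\item for each merge $m=\{a,b\}$, a number $L_m>0$ and vectors $\alpha_{m,a},\alpha_{m,b}\in\Q^J$;
\item a set of \emph{internal} edges, containing at most one of the two edges below each merge.
\end{itemize}
Consider a covering graph of $\Gamma$, and write $s'$ for a lift of $s$. A \emph{family} is a connected component of the spanning subgraph of lifted internal edges. Descending along internal edges leads all vertices of a family to the same vertex. So families are trees, of diameter at most $2n$, where $n=\max_sn_s$.

Form the orthogonal sum of one line for each lifted merge $m'$, with unit vector $f_{m'}$, and one copy of $(\R^J,\|\cdot\|)$ for each family. Write $[x]_{s'}$ for the vector $x$ placed in the copy of the family of $s'$. If $m'$ has children $a',b'$, set
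\[
v_{m'}=\sqrt{L_m}\,f_{m'}+[\alpha_{m,a}]_{a'}-[\alpha_{m,b}]_{b'} .
\]
Assign the vector $(n_b/n_m)v_{m'}$ to the oriented edge $a'\to m'$, and $(n_a/n_m)v_{m'}$ to $m'\to b'$. Reversing an edge changes the sign.

All walks below are non-backtracking. The \emph{cost} of a walk in $\Gamma$ is the squared norm of the sum of the edge vectors along a lift to the universal cover. A \emph{hop} is a walk $a,m,b$ from one child of a merge to the other. Every walk splits uniquely into \emph{moves}: its hops and its remaining single edges. Distinct moves use distinct vectors $f_{m'}$, each with a nonzero coefficient, so nonempty walks have positive cost. A walk without a hop first descends and then ascends. Therefore \emph{every walk between bracketings with disjoint labels contains a hop}.

\begin{lem}[Realization of networks]\label{lem:net}
Suppose that for each merge $m=\{a,b\}$ in $\cT$, the hop $a,m,b$ is strictly cheaper than every other walk from $a$ to $b$. Let $\dist(s,t)^2$ be the least cost of a walk from $s$ to $t$. Then $\dist$ is realizable.
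\end{lem}

\paragraph{Proof of Lemma \ref{lem:net}}
Choose $R$ such that any two vertices are joined by a walk of cost at most $R^2$. In any cover, extend the edge vectors to a linear map $B$ on finitely supported integer $1$-chains. Suppose that $\partial\varphi=t'-s'$ and $|B\varphi|\le R$.

Call a lifted merge a \emph{top} if $\varphi$ is nonzero on an edge just below it and zero on all edges just above it. At a top $m'\notin\{s',t'\}$, conservation of flow makes the $f_{m'}$ coordinate of $B\varphi$ a nonzero integer multiple of $\sqrt{L_m}$. So there are at most $2+R^2/\min L_m$ tops. Every edge in the support of $\varphi$ lies below some top, and fewer than $2n$ edges lie below any vertex. The support thus has at most $\ell:=2n(2+R^2/\min L_m)$ edges. In particular, walks of cost at most $R^2$ have length at most $\ell$, and cheapest walks exist.

Free groups are residually finite, so $\Gamma$ has finite connected covers of arbitrarily large girth. Take one, $\Gamma'$, whose balls of radius $\ell+2n+2$ are trees. In $\Gamma'$, a chain $\varphi$ as above has acyclic support, so it is a simple path from $s'$ to $t'$. All families that contribute to $B\varphi$ lie in such a ball around $s'$. Hence $|B\varphi|^2$ is the cost of the projected walk. For the same reason, any lift to $\Gamma'$ of a walk of cost at most $R^2$ has squared norm equal to that cost.

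Fix a vertex $o'$ of $\Gamma'$ and define
\[
\Lambda=\{B\varphi:\partial\varphi=0\},\qquad X_s=\{B\varphi:\partial\varphi=s'-o'\text{ for some lift }s'\text{ of }s\}.
\]
All coordinates are rational if the axis $f_{m'}$ is measured in units of $\sqrt{L_m}$. A point $x\in X_s$ determines the lift $s'$, because nonempty walks have positive cost. A walk from $s$ to $t$ therefore defines an equivariant bijection $X_s\to X_t$: add to $x$ the vector of the lift that starts at $s'$. By the previous paragraph, every $y\in X_t$ with $|y-x|\le R$ arises in this way from a walk of cost $|y-x|^2$. Cheapest walks give condition (a) of Lemma~\ref{lem:wrap}. The hypothesis gives the unique nearest point in (b), and the interpolation map is the bijection defined by the edge from $a$ to $m$. \eop

\medskip
The case $J=0$ gives a convenient sufficient condition.

\begin{lem}[Orthogonal networks]\label{lem:orth}
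Let $\cT_0$ be a set of bracketings on labels in $[N]$, containing all leaves and closed under taking children. Let $r:\cT_0\to(0,\infty)$ equal $1+\varepsilon$ at the leaves, with $\varepsilon>0$. Assume that
\begin{equation}\label{eq:lip}
|r(m)-r(a)|<\Big(\frac{n_b}{n_m}\Big)^2\big(r(a)+r(b)\big)
\end{equation}
for every merge $m=\{a,b\}$ and both choices of $a$. Add a leaf $0$ with $r(0)=\varepsilon$, and the merges $\{0,i\}$ for $i\in[N]$. Take $J=0$ and $L_m=r(a)+r(b)$. Then $\dist$ is realizable and $\dist(0,i)^2=1+2\varepsilon$. Moreover, a walk between $s,t\in\cT_0\cup\{0\}$ costs at least $|r(s)-r(t)|$, and at least $r(s)+r(t)$ if it contains a hop.
\end{lem}

\paragraph{Proof of Lemma \ref{lem:orth}}
Costs add over moves. A hop costs $r(a)+r(b)$, and a single edge between $a$ and $m$ costs the right side of \eqref{eq:lip}. The walks in question can visit $\{0,i\}$ only in a hop. So each move costs strictly more than the absolute change in $r$ along it, which gives the first bound. If the walk contains a hop from $a$ to $b$, its cost is at least
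\[
\big(r(s)-r(a)\big)+\big(r(a)+r(b)\big)+\big(r(t)-r(b)\big)=r(s)+r(t).
\]
The inequality is strict if there is any other move. Hence Lemma~\ref{lem:net} applies. \eop

\subsection*{C. Proofs of the lower bounds}

\paragraph{Proof of Proposition \ref{prop:price}}
We first show that for all integers $a,b\ge1$,
\begin{equation}\label{eq:kappa}
\kappa_{a+b}-\kappa_a\le\Big(\frac b{a+b}\Big)^2(\kappa_a+\kappa_b-2).
\end{equation}
For $b=1$ this is an equality. For $a=1$ it simplifies to $\kappa_b\le b+1$, which follows from $1+k^{-2}\le1+k^{-1}$. For $a,b\ge2$, the right side is at least $3b^2/(a+b)^2$, and the left side is at most
\[
\kappa\sum_{k=a+1}^{a+b}\frac1{k^2-1/4}=\frac{\kappa\, b}{(a+\frac12)(a+b+\frac12)} .
\]
The quotient of the two sides is thus at most $\frac\kappa3\cdot\frac{a/b+1}{a+1/2}\le\frac{4\kappa}{15}<1$.

Let $\cT_0$ contain all bracketings on labels in $[N]$, and let $r(s)=\kappa_{n_s}-1+\varepsilon$. By \eqref{eq:kappa}, Lemma~\ref{lem:orth} applies. Fix a complete $T$ and a leaf $i$. A walk from $T$ to $i$ with a hop costs at least $\kappa_N$. The only other walk is the descending path in $T$.

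At each merge of $T$, designate a smaller child as light, breaking ties arbitrarily. Let $M=\lceil\log N\rceil$, with $N$ large. A step from $m$ to its light child $b$ costs at least $\frac14\cdot2$, so eight light steps cost at least $4>\kappa$. If $n_b\le n_m/M$, this one step costs at least $(1-1/M)^2\kappa_{M-1}=\kappa-o(1)$.

It remains to count the leaves reached by at most seven light steps, all with $n_b>n_m/M$. On a path that follows heavy children there are at most $M\log N$ merges with such a light child, because each reduces the size by a factor $1-1/M$ or better. So there are at most $(1+M\log N)^7=o(N)$ such leaves. Uniformly in $T$, we obtain $N^{-1}\sum_i\dist(T,i)^2\ge\kappa-o(1)$.

Take $\varepsilon=\delta=1/N$. Then $F(\nu_T)\ge\kappa-o(1)$ for all complete $T$, and $0<F^*\le F(\nu_0)\le1+o(1)$. Proposition~\ref{prop:seq} gives the matching upper bound on $A(N)$. \eop

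\paragraph{Lower bound in Proposition \ref{prop:sgd}}
Use the same instances, with $n$ fixed and $N\to\infty$. With probability $1-o(1)$ the sampled labels are distinct, and then $\widehat\nu_n=\nu_s$ with $n_s=n$. Each of the $N-n$ other labels satisfies $\dist(s,i)^2\ge r(s)+r(i)\ge\kappa_n$. \eop

\paragraph{Lower bound in Proposition \ref{prop:worst}}
Let $\varepsilon=N^{-2}$ and $x_1=y_1=0$. For $k\ge2$ define
\[
x_k=y_{k-1}+(-1)^k(1-\varepsilon),\qquad y_k=y_{k-1}+(-1)^k\frac{1-\varepsilon}k .
\]
Apply Lemma~\ref{lem:wrap} with $d=1$ and $\Lambda=2\Z$. Assign $x_k+2\Z$ to leaf $k$, assign $y_k+2\Z$ to the sequential merge of leaves $1,\dots,k$, and assign $y_N+1+2\Z$ to leaf $0$. Nearest points are unique because $|x_k-y_{k-1}|<1$.

The alternating series bound gives $|y_{k-1}-y_N|\le1/k$. Hence $\dist(0,k)\le1/k+\varepsilon$ and $\dist(T,k)\ge1-1/k-\varepsilon$ for all $k\in[N]$. For small enough $\delta$, the resulting planar measures satisfy $F^*\le(\pi^2/6+o(1))/N$ and $F(\nu_T)\ge1-o(1)$. \eop

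\paragraph{Lower bound in Proposition \ref{prop:bal}}
A complete bracketing of depth $h$ is a perfect binary tree. Let $\cT_0$ contain all perfect bracketings on labels in $[N]$, and put $r(s)=(3/2)^k+\varepsilon$ when $s$ has depth $k$. Then \eqref{eq:lip} holds. Lemma~\ref{lem:orth} gives $\dist(T,i)^2\ge(3/2)^h-1$ for every complete $T$ and every $i\in[N]$, while $\dist(0,i)^2=1+2\varepsilon$. Let $\varepsilon,\delta\to0$. \eop

\paragraph{Lower bound in Proposition \ref{prop:depth}}
Let $\cT$ contain all bracketings of depth at most $\Delta$ on labels in $[N]$. Set
\[
K=256\Delta,\qquad j(s)=\lfloor\log_Kn_s\rfloor,\qquad J=\lfloor\log_KN\rfloor+1,\qquad \eta=2^{-27},\qquad w_k=(1+\eta)^k .
\]
In $\R^J$, write $\one_k=e_1+\dots+e_k$ and $\one_0=0$. We will give each $s\in\cT$ a state $x^s\in[0,1]^J$, whose $k$-th coordinate is close to $1$ once $n_s$ is well above $K^k$.

\medskip\noindent\emph{Step 1: the target costs.}
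A \emph{port} of level $k\in[J]$ and type $t\in\{0,\frac12,1\}$ is the triple
\[
(P,Q,L)=\Big(\one_{k-1}+te_k,\ \one_{k-1},\ w_k\Big(\frac1{8\eta}-c_t\Big)\Big),\qquad c_0=0,\quad c_{1/2}=\tfrac14,\quad c_1=\tfrac34,
\]
or its mirror image, in which $P$ and $Q$ are exchanged. For $x,y\in[0,1]^J$ define the symmetric function
\[
\Phi(x,y)=\min_{\text{ports}}\ \|x-P\|^2+L+\|y-Q\|^2 .
\]
Let $L^*=w_1/(8\eta)$ and $\psi(u)=\min(-u,\frac14-2u)$, which lies in $[-\frac74,0]$ for $u\in[0,1]$. Expanding the squares shows that the minimum over ports of level $k$ is $\|x\|^2+\|y\|^2+L^*+G_k$, where
\[
G_k=\sum_{i<k}w_i\Big(\frac{17}8-2x_i-2y_i\Big)+w_k\,\psi\big(\max(x_k,y_k)\big).
\]
Indeed, the unmirrored types $0,\frac12,1$ give last terms $0$, $-w_kx_k$ and $w_k(\frac14-2x_k)$, and their mirror images give the same with $y_k$.

If $\min(x_k,y_k)=0$, then $G_{k+1}-G_k\ge\frac{15}8w_k-\frac74w_{k+1}>0$. If $\min(x_k,y_k)>\frac{15}{16}$, then $G_{k+1}-G_k\le w_k(\frac{15}8-2\min(x_k,y_k))<0$. This proves two facts.
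\begin{itemize}
\item[(P1)] If $x$ or $y$ vanishes beyond coordinate $j$, every optimal port has level at most $j+1$.
\item[(P2)] If $k\le J$ and $x_i,y_i>\frac{15}{16}$ for all $i<k$, every optimal port has level at least $k$.
\end{itemize}

Call $u\in[0,1]^J$ \emph{$j$-regular} if it vanishes beyond coordinate $j+1$ and $\sum_{i\le j+1}(1-u_i)\le3$. This is a convex condition. If $u,u'$ are $j$-regular, then for all $x,y\in[0,1]^J$,
\begin{equation}\label{eq:peel}
\Phi(x,y)\le\|x-u\|^2+20w_j+\Phi(u',y).
\end{equation}
To see this, take an optimal port $(P,Q,L)$ for $(u',y)$ and use it for $(x,y)$. By (P1), $P_i=u_i=u'_i=0$ for $i>j+2$. For $i\le j+2$,
\[
(x_i-P_i)^2\le(1-x_i)^2+(1-P_i)^2\le(x_i-u_i)^2+(u_i'-P_i)^2+2(1-u_i)+2(1-u_i').
\]
Summing with weights $w_i$ gives an error of at most $16w_{j+2}\le20w_j$.

\medskip\noindent\emph{Step 2: the network.}
We define the states recursively, so that $x^s$ vanishes beyond coordinate $j(s)$. Leaves have state $0$. From now on we write each merge as $m=\{a,b\}$ with $n_a\ge n_b$, fixing a choice in case of a tie. Choose an optimal level $k$ for $(x^a,x^b)$. By (P1), $k\le j(a)+1$. Then choose an optimal port $(P,Q,L)$ of this level as follows.
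\begin{itemize}
\item If $k=j(a)+1$, so that $x^a_k=x^b_k=0$, take type $0$.
\item If $k\le j(a)$ and $x^a_k\ge x^b_k$, take the unmirrored port of type $\frac12$ when $x^a_k<\frac14$, and of type $1$ otherwise.
\item In the remaining case, take any optimal port of level $k$.
\end{itemize}
In all cases $P$ vanishes beyond $j(a)$. Put $L_m=L$, $\alpha_{m,a}=P-x^a$ and $\alpha_{m,b}=Q-x^b$. The hop through $m$ then costs exactly $\Phi(x^a,x^b)$.

Call $m$ a \emph{reset} if $j(a)=j(b)=j\ge1$ and $n_a<256K^j$. In that case $j(m)=j$; we set $x^m=\one_j$ and make neither edge below $m$ internal. Otherwise we make the edge between $a$ and $m$ internal and set
\[
x^m=\frac{n_ax^a+n_bP}{n_m}.
\]
All states are rational, so this defines a network.

\medskip\noindent\emph{Step 3: the states advance.}
We prove by induction on $n_s$ that
\begin{equation}\label{eq:deficit}
n_s(1-x^s_k)\le13K^k\qquad\text{for all }k\in[J].
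\end{equation}
Note that \eqref{eq:deficit} gives $x^s_k>\frac{15}{16}$ whenever $n_s\ge256K^k$.

Fix $s$ and $k$. Descend from $s$ along internal edges to a leaf or a reset $s_0$, and read this chain upwards. It has at most $\Delta$ steps. A step from $a$ to $\{a,b\}$ adds $n_b(1-P_k)$ to the left side of \eqref{eq:deficit}. Call the step \emph{small} if $n_b<256K^{k-1}$. Small steps add fewer than $K^k$ labels in total.

Consider a step that is not small and has $n_a\ge K^k$. We claim that $P_k\ge\frac12$, and that $P_k=1$ if $x^a_k\ge\frac14$. By induction and (P2), the port has level at least $k$. If the level exceeds $k$, then $P_k=1$. If it equals $k$, the claim follows from our choice of port, provided that $x^a_k\ge x^b_k$. Suppose instead that $x^b_k>x^a_k$. Then $n_b\ge K^k$. Since the merge is not a reset, $n_a\ge256K^k$. Thus $x^b_k>x^a_k>\frac{15}{16}$, and (P2) forces a level above $k$, a contradiction.

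If $n_{s_0}\ge K^k$, then $s_0$ is a reset and $x^{s_0}_k=1$. Otherwise the steps with $n_a<K^k$ form an initial segment that ends at size below $2K^k$. In both cases the claim shows that every vertex $v$ of the chain satisfies
\[
n_vx^v_k\ge\tfrac12(n_v-3K^k).
\]
Hence $x^v_k\ge\frac14$ whenever $n_v\ge6K^k$. If no vertex of the chain is this large, \eqref{eq:deficit} is immediate. Otherwise the first such vertex is either $s_0$, with $x^{s_0}_k=1$, or has size below $12K^k$. After it, only small steps increase the left side of \eqref{eq:deficit}. This proves \eqref{eq:deficit}.

It follows that $x^s$ is $j(s)$-regular, since $\sum_{i<j(s)}(1-x^s_i)\le13/(K-1)\le1$. By (P1) and (P2), the port of $m=\{a,b\}$ has level $j(b)$ or $j(b)+1$. So $P$ and $Q$ are $j(b)$-regular, and $L_m\ge w_{j(b)}/(16\eta)$.

\medskip\noindent\emph{Step 4: there are no shortcuts.}
Lift a walk from $s$ to $t$ to the universal cover. Call a move a \emph{crossing} unless it is a single internal edge. If there are $r$ crossings, the endpoints of the moves run through $r+1$ families. These are distinct, because the lift is a simple path in a tree.

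A crossing has an \emph{end} at each of its two endpoints $v$. It is defined as $x^v$ plus the displacement, in the copy of $\R^J$ of the family of $v$, produced by traversing the crossing away from $v$. For a crossing that belongs to $m=\{a,b\}$, the ends are as follows.
\begin{itemize}
\item A hop has ends $P$ at $a$ and $Q$ at $b$.
\item The single edge between $b$ and $m$ has a convex combination of $x^b$ and $Q$ at $b$. At $m$ it has $\one_{j(b)}$ if $m$ is a reset, and $x^m+(n_a/n_m)(P-x^a)=P$ otherwise.
\item The single edge between $a$ and $m$ is a crossing only if $m$ is a reset. It has a convex combination of $x^a$ and $P$ at $a$, and $\one_{j(b)}$ at $m$.
\end{itemize}
In every case both ends are $j(b)$-regular. Also, the crossing covers at least a fraction $1/512$ of $v_{m'}$, because $n_a/n_m\ge\frac12$ always and $n_b/n_m\ge\frac1{512}$ at a reset. So its squared $f_{m'}$ coordinate $\lambda$ satisfies
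\begin{equation}\label{eq:toll}
\lambda\ge2^{-18}\,\frac{w_{j(b)}}{16\eta}=32w_{j(b)}>20w_{j(b)}.
\end{equation}

Let the $i$-th crossing have initial end $u_i$, final end $u_i'$ and squared coordinate $\lambda_i$. Put $u_0'=x^s$ and $u_{r+1}=x^t$. An internal edge changes the coordinates of its own family by the difference of the states. The other contributions of a move go to the families of its endpoints, or to a family that lies beyond an edge not used by the path. Families of the latter kind are not among our $r+1$. Hence the displacement in the $i$-th family telescopes to $u_{i+1}-u_i'$, and
\begin{equation}\label{eq:cost}
\text{cost}\ge\sum_{i=0}^r\|u_{i+1}-u_i'\|^2+\sum_{i=1}^r\lambda_i .
\end{equation}
The inequality is strict if some move is a single internal edge.

Suppose that crossing $i$ is a hop. Then $(u_i,u_i',\lambda_i)$ is a port, so
\[
\|u_{i-1}'-u_i\|^2+\lambda_i+\|u_{i+1}-u_i'\|^2\ge\Phi(u_{i-1}',u_{i+1}).
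\]
By \eqref{eq:peel} and \eqref{eq:toll}, every crossing $l$ satisfies
\begin{equation}\label{eq:absorb}
\|u_{l-1}'-u_l\|^2+\lambda_l+\Phi(u_l',y)>\Phi(u_{l-1}',y)\qquad\text{for all }y\in[0,1]^J.
\end{equation}
Apply this for $l=i-1,\dots,1$, and apply its mirror image for $l=i+1,\dots,r$. We find that the walk costs at least $\Phi(x^s,x^t)$, and strictly more unless it is a single hop. Every walk between the children of a merge contains a hop, and only one such walk is a single hop. So Lemma~\ref{lem:net} applies.

\medskip\noindent\emph{Step 5: the ratio.}
Distinct leaves have $\dist^2=\Phi(0,0)=L^*$. Thus $0<F^*\le F(\mu_1)\le L^*+o(1)$ as $\delta\to0$.

Now take any walk from a complete $T\in\cT$ to a leaf. The port of level $1$ and type $0$ gives $\Phi(u_r',0)\le\|u_r'\|^2+L^*$. By \eqref{eq:cost} and \eqref{eq:absorb}, the walk costs at least $\Phi(x^T,0)-L^*$. By (P1), this equals $\|x^T\|^2+G_1\ge\|x^T\|^2-2$.

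Let $j=\lfloor\log_KN\rfloor$. If $w_j\ge8$, then $j\ge2$ and \eqref{eq:deficit} gives $x^T_{j-1}>\frac{15}{16}$. Hence $\|x^T\|^2-2\ge w_j/2-2\ge w_j/4$. For small $\delta$, every complete bracketing of depth at most $\Delta$ therefore has ratio at least $w_j/(5L^*)$. If $w_j<8$, the same bound holds because ratios are at least $1$. Finally, $\log K\le9\log\Delta$, so
\[
A(N,\Delta)\ge\frac{w_j}{5L^*}\ge\frac{1}{5L^*(1+\eta)}\,N^{\log(1+\eta)/(9\log\Delta)} .
\]
Both $\eta$ and $L^*$ are absolute constants, which completes the proof. \eop

\end{document}
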